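# Data-Driven Covariate Selection When the Treatment Lies in a Feedback Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven covariate selection uses a pre-treatment witness variable to certify an adjustment set without knowledge of the causal graph. The existing rules tolerate cycles among covariates, but they become unsound when the treatment lies on a cycle. In that case conditional independence relations cannot in general determine the effect. We give a selection rule that covers it. The rule looks for a treatment-dependent change of coordinates that makes the responses independent of the witness. For smooth contractive models with arbitrary cycles, latent variables and noise dimensions, we prove that such coordinates exist whenever a feedback version of the backdoor criterion holds. No additivity or rank invariance is assumed. For generic models on every graph, any coordinates that pass the rule give the correct interventional distribution. A converse shows that the criterion is also necessary, up to the difference between σ- and d-separation. Finally, we give conditions under which finitely many witness values suffice. Five are enough when the treatment has one feedback input.

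## 1 Introduction

Treatments often react to the quantities they change. A dose is titrated against a biomarker, and a price responds to sales. If such a system is observed at equilibrium, the same covariate is both a confounder and a mediator. Adjusting for it removes part of the effect, while omitting it leaves confounding.

When the graph is unknown, covariates can be selected by the rules R1 and R2 of Entner, Hoyer and Spirtes [2], or by their local version [3]. Rule R1 accepts a set $\mathbf C$ if some witness $W$ is dependent on the outcome $Y$ given $\mathbf C$, and independent of it given $\mathbf C$ and the treatment $X$. Garcez Vicente, van Seeventer and Salehkaleybar [1] extended the guarantees of these rules to cycles among pre-treatment covariates. They also showed that R1 is unsound once $X$ belongs to a cycle, and left selection beyond the pre-treatment assumption open.

For example, let $X$ be a dose, $Z$ a biomarker, $Y$ recovery and $W$ the price of the drug:

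$$W\to X\rightleftarrows Z,\qquad X\to Y\leftarrow Z. \tag{1}$$

Here R1 accepts $\{Z\}$ and misses the effect transmitted through $Z$. A better conditional independence rule cannot repair this. By [5, Proposition 2], graph (1) has the same σ-separations as a DAG in which $Z$ is a confounder and as another DAG in which $Z$ is a mediator.

We show that the effect can nevertheless be found and certified from the observational distribution. We move the responses $(Z,Y)$ of each unit from the dose it received to a common dose, and ask whether the result is independent of $W$. Our contributions are:

(i) an adjustment formula for a treatment inside a loop, valid under a feedback backdoor criterion that allows hidden variables in the loop and hidden confounding among the responses (Theorem 5.3);

(ii) a rule R3 that needs no graph, is sound for generic models, and is complete for this criterion, together with a converse (Theorem 6.3);

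(iii) an explicit reconstruction from finitely many witness values (Theorem 6.5), and a proof that no finite number of values suffices in graph (1) (Lemma 6.7).

## 2 Preliminaries and problem formulation

Let $G$ be a directed graph without self-loops on $\mathbf V=\mathbf O\cup\mathbf L$, where $\mathbf O$ is observed and $\mathbf L$ is latent. The *family* of a node is $\mathrm{Fa}(i)=\mathrm{Pa}(i)\cup\{i\}$. Ancestor sets $\mathrm{An}(\cdot)$ include their arguments, and $\mathrm{De}(\cdot)$ denotes descendants. The *moral graph* joins any two nodes that lie in a common family.

A path is *d-blocked* by $\mathbf C$ if it has a collider outside $\mathrm{An}(\mathbf C)$ or a non-collider in $\mathbf C$. For *σ-blocking*, that non-collider must also point, along the path, out of its strongly connected component [7]. The two notions agree if no node of $\mathbf C$ lies on a directed cycle.

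All variables take values in $[0,1]$, and *smooth* means $C^\infty$ on the closed cube.

**Def. 2.1 (Model).** A *model* on $G$ is a structural causal model (SCM) $V_i=f_i(V_{\mathrm{Pa}(i)},U_i)$, with independent noises $U_i$ in arbitrary spaces, that satisfies two conditions.

1. There is a nonnegative matrix $\Lambda$ with spectral radius below one such that $|f_i(v,u)-f_i(v',u)|\le\sum_j\Lambda_{ij}|v_j-v_j'|$ for all $v,v',u$.
2. Each *kernel* $F_i(v_i\mid v_{\mathrm{Pa}(i)})=P(f_i(v_{\mathrm{Pa}(i)},U_i)\le v_i)$ is smooth, vanishes at $v_i=0$, and has $\partial_iF_i>0$.

A mechanism may ignore some of its parents. Condition 1 makes every subsystem uniquely solvable, so the SCM is simple and σ-separation implies conditional independence [7, 9]. On a DAG, it only requires Lipschitz mechanisms.

**Def. 2.2 (Candidate).** Let $X\in\mathbf O$ be the treatment. A *candidate* $(W,\mathbf C,\mathbf R)$ consists of an observed witness $W$, observed covariates $\mathbf C$ and a nonempty set of observed responses $\mathbf R$. These are disjoint and exclude $X$. We write $\mathbf S=\{X\}\cup\mathbf R$ and require that no node of $\{W\}\cup\mathbf C$ is a descendant of $\mathbf S$.

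Our goal is $P(\mathbf R\mid\operatorname{do}(X=x))$ for a set $\mathbf R$ that contains the outcome. We write $G_{\mathbf S}$ for $G$ with all edges out of $\mathbf S$ deleted.

**Remark 1.** The only prior knowledge about $G$ that we use is that $W$ and $\mathbf C$ precede $\mathbf S$, as baseline measurements do. The responses, including the outcome, may cause $X$, be caused by it, or both. The witness is not assumed to be a valid instrument.

**Example:** In graph (1), take $\mathbf C=\emptyset$ and $\mathbf R=\{Z,Y\}$. The graph $G_{\mathbf S}$ has the single edge $W\to X$.

## 3 Related works

**Covariate selection.** The rules of [2, 3] assume acyclicity and pre-treatment covariates. Liu et al. [4] remove the second assumption, and [1] removes the first. None of these methods allows the treatment to be on a cycle.

**Cyclic causal models.** Global and local constraint-based discovery are sound and complete under σ-separation [5, 6]. They recover features of a σ-equivalence class, which does not determine the effect in (1). Forré and Mooij [8] give adjustment criteria and an identification algorithm for a known graph. That algorithm works with blocks containing whole strongly connected components. Recent results that combine cycles with latent variables and go beyond conditional independence assume linearity [11, 12].

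**Simultaneous equations and instruments.** Matzkin [13] and Berry and Haile [14] identify nonparametric simultaneous systems under known exclusion restrictions and a residual index structure. They allow dependence between all errors, so their assumptions and ours are not nested. With unrestricted heterogeneity, Angrist, Graddy and Imbens [15] identify weighted average derivatives. We use their device of describing an equilibrium by a single crossing.

Testing whether a transformed outcome is independent of an instrument is the principle of G-estimation [16] and of instrumental quantile regression [17]. There the instrument is known, and the transformation exists by an assumption of rank preservation or rank similarity. Flows that mimic counterfactual distributions appear in Lok [18], and their velocity is the conditional average derivative of Hoderlein and Mammen [19]. We prove that feedback itself provides such a transformation, and that it can be trusted without knowing the instrument to be valid.

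**Genericity.** Our use of polynomial identities follows Meek [20], and our use of Baire category follows Boeken, Forré and Mooij [21]. Lemma 6.2 plays the role of the completeness assumption in nonparametric instrumental regression [22].

## 4 Kernels and generic models

We first replace the structural equations by their kernels. For invertible scalar noise, the following formula is the usual change of variables [10]. All proofs are in the appendix.

**Lemma 4.1 (Kernel representation).** Replacing every $f_i$ by the quantile function of $F_i$, with uniform noise, gives a model with the same observational and interventional distributions. The observational density is smooth, positive, and equal to

$$p(v)=\det\big(\partial_jF_i(v)\big)_{i,j\in\mathbf V}. \tag{2}$$

After an intervention, the density of the remaining variables is the corresponding principal minor.

Write $F_i=v_i+v_i(1-v_i)g_i(v_{\mathrm{Fa}(i)})$ with $g_i$ smooth. The proof of the lemma shows that such a tuple comes from a model exactly when all $\partial_iF_i>0$ and the matrix with off-diagonal entries $\max_v|\partial_jF_i|/\partial_iF_i$ and zero diagonal has spectral radius below one. These conditions define an open set $\mathcal M(G)$ in the $C^\infty$ topology on $(g_i)$.

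**Def. 4.2 (Generic).** A property holds for *generic* models on $G$ if it holds on a countable intersection of dense open subsets of $\mathcal M(G)$.

Such a set is dense by Baire's theorem. Genericity replaces the faithfulness assumption of [1, 2].

## 5 Feedback adjustment

**Def. 5.1 (Transport).** A *transport* is a family of diffeomorphisms $\Phi_{x,c}$ of $[0,1]^{\mathbf R}$, jointly smooth in $x$, $c$ and the argument. Its *residual* is $\xi=\Phi_{X,\mathbf C}^{-1}(\mathbf R)$. The transport *adjusts for feedback* if, for all $x$ and $c$,

$$P(\mathbf R\in\cdot\mid\operatorname{do}(X=x),\mathbf C=c)=P\big(\Phi_{x,c}(\xi)\in\cdot\mid\mathbf C=c\big). \tag{3}$$

The right side is observational. Averaging (3) over $\mathbf C$ gives the causal effect.

**Def. 5.2 (Feedback backdoor criterion).** A candidate satisfies the *feedback backdoor criterion* if $\mathbf C$ σ-separates $\{W,X\}$ from $\mathbf R$ in $G_{\mathbf S}$. Its witness is *relevant* if $W$ and $X$ are d-connected given $\mathbf C$ in $G_{\mathbf S}$.

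In the setting of [1], with $\mathbf R=\{Y\}$, this is the backdoor criterion together with exclusion of the witness. In general the edges out of $\mathbf R$ are deleted too. Backdoor paths created by feedback from the responses therefore need not be blocked.

**Theorem 5.3 (Existence of an adjusting transport).** If a candidate satisfies the feedback backdoor criterion, then every model has a transport that adjusts for feedback and whose residual satisfies $\xi\perp\!\!\!\perp W\mid\mathbf C$.

To describe this transport, use the representation of Lemma 4.1. Let $\mathbf R(x)$ be the responses under $\operatorname{do}(X=x)$, and let $X(r)$ be the treatment under $\operatorname{do}(\mathbf R=r)$. Let $q(r\mid x,c)$ be the density of $\mathbf R(x)$ given $\mathbf C=c$, and put

$$u(x,r,c)=E[\partial_x\mathbf R(x)\mid\mathbf R(x)=r,\ \mathbf C=c],\qquad H(x\mid r,w,c)=P(X(r)\le x\mid w,c).$$

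The proof establishes

$$p(x,r\mid w,c)=q(r\mid x,c)\,\big[\partial_xH+u\cdot\nabla_rH\big]. \tag{4}$$

If the treatment ignores the responses, then $\nabla_rH=0$ and the bracket is the propensity density. In general the bracket is the derivative of $H$ along the flow of $u$, and this flow is the transport.

**Remark 2.** Individual responses need not follow the flow. They can cross, and $\mathbf R(x)$ need not determine $\mathbf R(x')$. The residual is also generally dependent on $X$. Its independence from $W$ is nevertheless exact.

## 6 Selection rule

**Def. 6.1 (R3).** Let $(W,\mathbf C,\mathbf R)$ be a candidate. Suppose that

(a) for some $c$, the densities $p(x,r\mid w,c)$, $w\in[0,1]$, span an infinite-dimensional space, and

(b) some transport $\Phi$ has a residual with $\xi\perp\!\!\!\perp W\mid\mathbf C$.

Then R3 returns the right side of (3).

Both conditions refer only to the observed distribution. Condition (a) strengthens the dependence conditions of R1 and R2, and condition (b) weakens their independence conditions on the witness. If $W\perp\!\!\!\perp Y\mid X,\mathbf C$, as in R1, then (b) holds for $\mathbf R=\{Y\}$ with $\Phi$ the conditional quantile function. In that case (3) is ordinary adjustment. If $W\perp\!\!\!\perp Y\mid\mathbf C$, as in the second part of R2, then (b) holds with $\Phi$ the identity, and (3) reports no effect.

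Since R3 searches an infinite-dimensional class of transports, one must exclude that a wrong transport satisfies (b) in a confounded model. The next lemma does this for all transports at once.

**Lemma 6.2 (From witness to intervention).** For generic models the following holds for every candidate and every $c$ with rational coordinates in $(0,1)$. Let $\psi$ be any continuous function with $E[\psi(\mathbf S)\mid w,c]=0$ for all $w$. Read d-connection in $G_{\mathbf S}$, given $\mathbf C$.

1. If $W$ is d-connected to $j\in\mathbf S$, then $E[\psi(\mathbf S)\mid\operatorname{do}(V_j=t),c]=0$ for all $t$.
2. If $W$ is d-connected to $X$, and $X$ is d-connected to $j\in\mathbf R$, then $E[\psi(\mathbf S)\mid\operatorname{do}(X=x,V_j=t),c]$ does not depend on $x$, for any $t$.

Our main result follows.

**Theorem 6.3 (Soundness and completeness under treatment feedback).** Let $G$ be any directed graph, with any set of latent nodes. For generic models on $G$, every candidate has the following properties.

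1. *Soundness.* If (a) holds, then every transport that satisfies (b) adjusts for feedback.
2. *Completeness.* If the witness is relevant and the feedback backdoor criterion holds, then R3 applies.
3. *Converse.* If R3 applies, then the witness is relevant and $\mathbf C$ d-separates $\{W,X\}$ from $\mathbf R\cap\mathrm{De}(X)$ in $G_{\mathbf S}$.

In particular, suppose that $\mathbf R\subseteq\mathrm{De}(X)$ and no node of $\mathbf C$ lies on a cycle. Then R3 applies if and only if the witness is relevant and the feedback backdoor criterion holds.

**Corollary 6.4 (Observed treatment inputs).** Suppose that $\mathrm{Pa}(X)\subseteq\{W\}\cup\mathbf C\cup\mathbf R$ for a candidate, and that $W\to X$ is the only edge at $W$. Then, for generic models, R3 applies and returns the interventional distribution, whatever cycles and latent variables the rest of the graph contains.

The corollary covers graph (1). It still applies if we add hidden confounders of $Z$ and $Y$, or hidden mediators and loops through which $X$ acts on them.

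**Remark 3.** Completeness here is relative to the feedback backdoor criterion. Failure of R3 does not imply that the effect is unidentifiable by other means, such as the front-door formula. If $\mathbf C$ meets a cycle, the theorem does not decide whether R3 applies when the separation holds in the d-sense but not in the σ-sense. Soundness holds in that case too.

### 6.1 Finitely many witness values

R3 uses the whole range of the witness. We now give a direct construction from finitely many values.

Split $\mathbf R=\mathbf Z\cup\mathbf T$ so that $H$ depends on $r$ only through $z$, and let $k=|\mathbf Z|\ge1$. A function of $(x,z)$ has

$$N=\binom{2k+2}{k+1}-1$$

partial derivatives of orders $1$ to $k+1$. Fix distinct values $w_1,\dots,w_N$ and consider two conditions at a point $(x,z,c)$.

- **(F1)** These derivatives of the $N$ functions $H(x\mid z,w_a,c)$ form a nonsingular matrix.
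- **(F2)** The densities $p(t\mid x,z,w_a,c)$, $a=1,\dots,N$, are not all equal.

**Theorem 6.5 (Identification from finitely many values).** Suppose that the feedback backdoor criterion holds, and that (F1) and (F2) hold together on a dense set of $(x,z,c)$. Then $q$ is determined by the $N$ densities $p(x,r\mid w_a,c)$. It is obtained from pointwise linear systems in their derivatives of order at most $k$, followed by one ordinary differential equation.

For $k=1$ we have $N=5$, whatever the number of other responses and latent variables. Condition (F2) is a failure of the independence that R1 would test. Under feedback, that failure carries the information needed to recover the effect.

**Lemma 6.6.** In the setting of Corollary 6.4, let $\mathbf Z=\mathrm{Pa}(X)\cap\mathbf R$. Suppose that a simple directed cycle through $X$ contains a node $i\ne X$ that belongs to $\mathbf T$ or has a parent in $\mathbf T$. Then generic models satisfy the hypotheses of Theorem 6.5.

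Graph (1) does not meet this graphical condition, and there the conclusion fails.

**Lemma 6.7.** Fix finitely many witness values. For a generic model on graph (1), there is another model on that graph with the same law of $(X,Z,Y)$ given each of these values and a different value of $E[Y\mid\operatorname{do}(X=\tfrac12)]$.

## 7 Conclusion

A witness can certify a causal effect even when the treatment is part of a feedback loop and the graph is unknown. The responses must be transported to a common treatment level before independence is tested. The feedback backdoor criterion guarantees that a suitable transport exists, and in generic models no incorrect transport passes R3.

Our results concern population distributions of smooth contractive models with bounded scalar variables. We give no finite-sample guarantees or experiments. Estimation through R3 is an inverse problem that will need regularization, and Theorem 6.5 requires estimates of density derivatives. Estimation theory for both, and the case left open in Remark 3, are natural next steps.

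## A Proofs

We use two standard facts about directed graphs, cyclic or not [7, 10]. First, σ-connection by a walk is equivalent to σ-connection by a path. Second, d-separation is equivalent to separation in the moral graph of the ancestors of the three sets involved.

We also use the following observation.

**(P)** Suppose a continuous function of $(g_i)$ is polynomial on every line and is not identically zero. Then it is nonzero on a dense open set.

To see this, restrict the function to the line from any given point to a point where it is nonzero.

### A.1 Lemma 4.1

Choose $\gamma<1$ and a positive vector $\lambda$ with $\Lambda\lambda\le\gamma\lambda$, and use the norm $\max_i|v_i|/\lambda_i$. For fixed noise, every subsystem is a $\gamma$-contraction. It has a unique solution, which is $\gamma$-Lipschitz in the variables held fixed.

Let $Q_i(v_{\mathrm{Pa}(i)},\cdot)$ be the inverse of $F_i$. Condition 1 of Def. 2.1 gives

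$$F_i(t-\Lambda_{ij}|h|\mid v)\le F_i(t\mid v+he_j)\le F_i(t+\Lambda_{ij}|h|\mid v).$$

Hence $|\partial_jQ_i|=|\partial_jF_i|/\partial_iF_i\le\Lambda_{ij}$, so replacing $f_i$ by $Q_i$ gives a model.

Fix all noises except $U_i$, and let $V(t)$ be the solution under $\operatorname{do}(V_i=t)$. The observational solution is $V(t^*)$, where $t^*$ is the fixed point of the contraction $t\mapsto f_i(V(t),U_i)$. Thus $t^*\le t$ if and only if $f_i(V(t),U_i)\le t$. Given the other noises, this event has probability $F_i(t\mid V_{\mathrm{Pa}(i)}(t))$. Replacing $f_i$ by $Q_i$ therefore preserves the law of the solution. We make this replacement at each node in turn.

The equations now read $F(V)=U$ with $U$ uniform, so $F$ is a bijection of the cube. Its Jacobian determinant is $\det(I-D_vQ)\prod_i\partial_iF_i$. This is positive because $D_vQ$ has spectral radius below one. Changing variables proves (2). The same argument applies to every intervened system. ∎

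### A.2 Theorem 5.3

We work in the quantile representation and put $\mathbf B=\mathrm{An}(\{W\}\cup\mathbf C)$. This set is disjoint from $\mathbf S$.

*Step 1: the treatment rule is independent of the response process.* Let $\mathbf N_X$ and $\mathbf N_R$ be the sets of ancestors in $G_{\mathbf S}$ of $X$ and of $\mathbf R$ that lie outside $\mathbf B$. Let $\mathbf P_X$ and $\mathbf P_R$ be their sets of parents in $\mathbf B\setminus\mathbf C$.

The sets $\mathbf N_X$ and $\mathbf N_R$ are disjoint, since a common node would give an open walk from $X$ to $\mathbf R$. Moreover, $\{W\}\cup\mathbf P_X$ and $\mathbf P_R$ are disjoint and are σ-separated by $\mathbf C$ in the subgraph on $\mathbf B$. Otherwise, appending directed paths would give an open walk from $\{W,X\}$ to $\mathbf R$. The Markov property yields $(W,\mathbf P_X)\perp\!\!\!\perp\mathbf P_R\mid\mathbf C$.

The process $X(\cdot)$ is a function of $\mathbf P_X$, $\mathbf C$ and $U_{\mathbf N_X}$. The process $\mathbf R(\cdot)$ is a function of $\mathbf P_R$, $\mathbf C$ and $U_{\mathbf N_R}$. The two noise vectors and $V_{\mathbf B}$ are mutually independent. Hence

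$$(W,X(\cdot))\perp\!\!\!\perp\mathbf R(\cdot)\mid\mathbf C. \tag{5}$$

*Step 2: regularity.* By Lemma 4.1, $q$ and $H$ are smooth and $q>0$. Also $H(0\mid\cdot)=0$ and $H(1\mid\cdot)=1$.

Differentiate the equations $F_i(V(x))=U_i$ for $i\ne X$. This shows that $\partial_xV(x)$ is a smooth function of $V(x)$. Its $i$-th component vanishes when $v_i\in\{0,1\}$, because $F_i$ is constant on those faces. Averaging against a smooth positive density shows that $u$ is smooth and tangent to the faces of $[0,1]^{\mathbf R}$. Therefore

$$\partial_x\Phi_{x,c}(\zeta)=u(x,\Phi_{x,c}(\zeta),c),\qquad\Phi_{0,c}(\zeta)=\zeta$$

defines a transport.

*Step 3: the observed density.* The observed variables satisfy $\mathbf R=\mathbf R(X)$ and $X=X(\mathbf R)$. So $X$ is the fixed point of the contraction $x\mapsto X(\mathbf R(x))$, and $X\le x$ if and only if $X(\mathbf R(x))\le x$. By (5),

$$P(X\le x\mid W,\mathbf C,\mathbf R(\cdot))=H(x\mid\mathbf R(x),W,\mathbf C).$$

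Differentiate in $x$ and use $\mathbf R(\cdot)\perp\!\!\!\perp W\mid\mathbf C$. For continuous $\psi$ this gives

$$E[\psi(X,\mathbf R)\mid w,c]=\int_0^1E\Big[\psi(x,\mathbf R(x))\big(\partial_xH+\partial_x\mathbf R(x)\cdot\nabla_rH\big)\,\Big|\,c\Big]dx,$$

where the derivatives of $H$ are evaluated at $(x\mid\mathbf R(x),w,c)$. Conditioning on $\mathbf R(x)$ proves (4).

*Step 4: the residual.* For smooth $h$, the function $\psi(x,r)=h(\Phi_{x,c}^{-1}(r))$ satisfies $\partial_x\psi+u\cdot\nabla_r\psi=0$. By the definition of $u$, the expectation $E[\psi(x,\mathbf R(x))\mid c]$ is constant in $x$. Thus $\Phi_{x,c}$ carries the density $q(\cdot\mid0,c)$ to $q(\cdot\mid x,c)$.

Substitute $r=\Phi_{x,c}(\zeta)$ in (4). The density of $(X,\xi)$ given $(w,c)$ is

$$q(\zeta\mid0,c)\,\frac{d}{dx}H\big(x\mid\Phi_{x,c}(\zeta),w,c\big).$$

Its integral over $x$ is $q(\zeta\mid0,c)$, for every $w$. This proves both $\xi\perp\!\!\!\perp W\mid\mathbf C$ and (3). ∎

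### A.3 Lemma 6.2

The idea is to place two models side by side inside one tuple of kernels on the same graph. If the densities of the first model already span a space of maximal dimension, those of the second must lie in that space.

Fix a candidate and a rational interior point $c$, and keep $\mathbf B=\mathrm{An}(\{W\}\cup\mathbf C)$. A *source* is one of the following:

- a connected component of the graph obtained from the moral graph of $\mathbf B$ by deleting $\mathbf C$;
- a single node outside $\mathbf B\cup\mathbf S$.

Let $\mathbf A_W$ be the source that contains $W$. A source *reaches* $j\in\mathbf S$ if there is a directed path from it to $j$ whose interior nodes lie outside $\mathbf B\cup\mathbf S$.

**Lemma A.1.** Read d-connection in $G_{\mathbf S}$, given $\mathbf C$. Then $W$ is d-connected to $j\in\mathbf S$ if and only if $\mathbf A_W$ reaches $j$. If $X$ is d-connected to $j\in\mathbf R$, then some source reaches both $X$ and $j$.

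*Proof.* Consider an open path of either kind. Its colliders lie in $\mathbf B$. No interior node is in $\mathbf S$, since such a node would be a collider. From an interior node outside $\mathbf B$, follow an outgoing edge of the path. Because $\mathbf B$ is ancestral, we stay outside $\mathbf B$, meet no collider, and arrive along a directed path at an endpoint in $\mathbf S$.

If the path misses $\mathbf B$, it therefore consists of two directed paths from one node, which is the required source. Otherwise its nodes in $\mathbf B$ form one segment, and directed paths lead from that segment to the endpoints in $\mathbf S$. The ends of the segment are not in $\mathbf C$. Any node of $\mathbf C$ inside it is a collider, whose two neighbours are outside $\mathbf C$ and adjacent in the moral graph. Hence the nodes of the segment outside $\mathbf C$ lie in one source.

Conversely, if $\mathbf A_W$ reaches $j$, the moral graph criterion shows that $W$ and $j$ are d-connected. ∎

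We now enlarge the set of kernels. Let $\mathcal F_d$ consist of all tuples $F$ of smooth functions $F_i(v_{\mathrm{Fa}(i)})$, called *rows*, such that

- $F_i$ is a polynomial of degree at most $d$ in $v_{\mathbf S}$;
- $F_i=0$ on $\{v_i=0\}$;
- $F_i$ is constant on $\{v_i=1\}$, and this constant is $1$ if $i\notin\mathbf B$.

No monotonicity or contraction is required. Define $p_F(s,w)$ by evaluating $\det(\partial_jF_i)$ at $v_{\mathbf S}=s$, $v_W=w$, $v_{\mathbf C}=c$ and integrating over the other coordinates. This expression is linear in each row. For a model, it is the joint density $p(s,w,c)$. Put

$$\mathcal E(F)=\operatorname{span}\{p_F(\cdot,w):w\in[0,1]\}.$$

**Lemma A.2 (Doubling).** Let $\mathbf A$ be a source. Let $F^1,F^2\in\mathcal F_d$ differ only in rows $j\in\mathbf S$ that $\mathbf A$ reaches. There is $F^\sharp\in\mathcal F_d$ such that

1. if $\mathbf A=\mathbf A_W$, then $\mathcal E(F^\sharp)\supseteq\mathcal E(F^1)+\mathcal E(F^2)$;
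2. otherwise, $p_{F^\sharp}=\mu(p_{F^1}+p_{F^2})$, where $\mu>0$ depends only on $\mathbf A$.

Row $i$ of $F^\sharp$ depends on $F^1$ and $F^2$ only through their rows $i$.

*Proof.* Let $\mathbf A^+$ consist of $\mathbf A$ and all nodes outside $\mathbf B\cup\mathbf S$ to which a directed path leads from $\mathbf A$ through such nodes. Choose disjoint closed intervals $I_1,I_2\subset(0,1)$. For $e=1,2$, choose smooth functions on $[0,1]$ as follows.

- $\varphi_e$ is $0$ to the left of $I_e$, is $1$ to its right, and has positive derivative in its interior.
- $\chi_e=1$ near $I_e$, and $\kappa_e=1$ near the support of $\chi_e$.
- $\kappa_1$ and $\kappa_2$ have disjoint compact supports in $(0,1)$.

Let $\tilde F^e$ be $F^e$ with $\varphi_e$ applied to each coordinate in $\mathbf A^+$. If $i\in\mathbf A^+$ and $v_i\notin I_e$, then $\tilde F_i^e$ is constant near $v$.

Consider a point $v$ with $v_{\mathbf C}=c$, and with $v_W\in I_1\cup I_2$ if $W\in\mathbf A$. We construct $F^\sharp$ so that a nonzero determinant at $v$ forces all coordinates in $\mathbf A^+$ into the same interval $I_e$.

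*Case 1: $\mathbf A=\{\ell\}$ with $\ell\notin\mathbf B$.* Put $F_\ell^\sharp=\frac12(\tilde F_\ell^1+\tilde F_\ell^2)$. Its gradient vanishes unless $v_\ell\in I_e$ for some $e$, and then it equals $\frac12\nabla\tilde F_\ell^e$.

*Case 2: $\mathbf A\subseteq\mathbf B$.* For $a\in\mathbf A\setminus\{W\}$, let $n(a)$ be the child of $a$ on a shortest directed path to $\{W\}\cup\mathbf C$. If the family of $i\in\mathbf B$ meets $\mathbf A$, it is contained in $\mathbf A\cup\mathbf C$. For such $i$, put

$$F_i^\sharp=\theta_i(v_i)\sum_{e=1}^2\tilde F_i^e\prod_{a\in\mathrm{Fa}(i)\cap\mathbf A}\kappa_e(v_a)\prod_{a:\,n(a)=i}\chi_e(v_a).$$

Here $\theta_i=1$ for $i\in\mathbf A$. For $i\in\mathbf C$, the smooth function $\theta_i$ equals $1$ near $c_i$ and vanishes at $1$. Each of these rows vanishes on $\{v_i=0\}$ and on $\{v_i=1\}$.

Suppose that all these rows have nonzero gradient at $v$. Within each row, the coordinates in $\mathbf A$ lie in the support of a single $\kappa_e$. Since $\mathbf A$ is connected, $e$ is the same for all the rows. Row $n(a)$ then forces $v_a$ into the support of $\chi_e$. Also $v_W\in I_e$ if $W\in\mathbf A$. Thus all factors $\kappa_e$ equal one near $v$.

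If some $a\in\mathbf A$ has $v_a\notin I_e$, take one with maximal directed distance to $\{W\}\cup\mathbf C$. Every $a'$ with $n(a')=a$ has larger distance, so $v_{a'}\in I_e$. All factors of $F_a^\sharp$ are then constant near $v$, a contradiction. Hence all coordinates in $\mathbf A$ lie in $I_e$, and these rows agree with those of $\tilde F^e$ near $v$.

*The remaining rows, in both cases.* For $i\notin\mathbf B\cup\mathbf A$ with a parent in $\mathbf A^+$, choose such a parent $m(i)$ at minimal directed distance from $\mathbf A$ within $\mathbf A^+$. Put

$$F_i^\sharp=\kappa_1(v_{m(i)})\,\tilde F_i^1+\big(1-\kappa_1(v_{m(i)})\big)\,\tilde F_i^2.$$

All other rows involve no coordinate of $\mathbf A^+$ and are common to $F^1$ and $F^2$. We keep them. The resulting tuple belongs to $\mathcal F_d$, because none of the auxiliary functions acts on a coordinate in $\mathbf S$.

If $v_{m(i)}\in I_e$, then $F_i^\sharp=\tilde F_i^e$ near $v$. For $i\in\mathbf A^+\setminus\mathbf A$, a nonzero gradient then forces $v_i\in I_e$. By induction on the distance from $\mathbf A$, the determinant vanishes unless all coordinates in $\mathbf A^+$ lie in one $I_e$. Where they do, the chain rule gives

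$$\det DF^\sharp(v)=\mu\,\det DF^e\big(\varphi_e(v_{\mathbf A^+}),v_{\mathbf V\setminus\mathbf A^+}\big)\prod_{a\in\mathbf A^+}\varphi_e'(v_a),$$

with $\mu=\frac12$ in Case 1 and $\mu=1$ in Case 2.

If $W\notin\mathbf A$, integration proves statement 2. If $W\in\mathbf A$, it gives

$$p_{F^\sharp}(s,w)=\varphi_e'(w)\,p_{F^e}(s,\varphi_e(w))\qquad\text{for }w\in I_e.$$

The spaces $\mathcal E(\cdot)$ consist of polynomials of bounded degree, so they are closed. Statement 1 follows by continuity in $w$. ∎

*Proof of Lemma 6.2.* The dimension of $\mathcal E(F)$ is bounded on $\mathcal F_d$. Call $F$ *maximal* if it attains the largest value.

Maximal tuples are dense in $\mathcal F_d\cap\mathcal M(G)$. Indeed, take a maximal $F^*$ and a nonzero minor $\det[p_{F^*}(s_\alpha,w_\beta)]$ of size $\dim\mathcal E(F^*)$. Add a small multiple of $v_i$ to each row $i\in\mathbf B$ and rescale, so that every row equals one on $\{v_i=1\}$. The minor remains nonzero. It is then a nonzero polynomial on the line from any member of $\mathcal F_d\cap\mathcal M(G)$ to $F^*$, which proves the claim. Also, $\bigcup_d\mathcal F_d\cap\mathcal M(G)$ is dense in $\mathcal M(G)$, by polynomial approximation of the $g_i$.

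Let $\Pi$ and $\Gamma$ be polynomial distribution functions on $[0,1]$ with rational coefficients, positive derivatives and degrees at most $d$. Write $F[j{:}\Gamma]$ for $F$ with row $j$ replaced by $\Gamma(v_j)$. We claim that, for maximal $F$ and all $w$, the hypotheses of parts 1 and 2 imply, respectively,

$$p_{F[j:\Gamma]}(\cdot,w)\in\mathcal E(F), \tag{6}$$

$$p_{F[X:\Pi,\,j:\Gamma]}(\cdot,w)-p_{F[j:\Gamma]}(\cdot,w)\in\mathcal E(F). \tag{7}$$

For (6), Lemma A.1 shows that $\mathbf A_W$ reaches $j$. Double $F$ and $F[j{:}\Gamma]$ at $\mathbf A_W$. The resulting space contains $\mathcal E(F)$, so it equals $\mathcal E(F)$ by maximality. It also contains $\mathcal E(F[j{:}\Gamma])$.

For (7), $\mathbf A_W$ reaches $X$, and some source $\mathbf A$ reaches both $X$ and $j$. If $\mathbf A=\mathbf A_W$, the preceding argument applies to each term. Otherwise let $F'=F[j{:}\,2F_j-\Gamma]$. Doubling at $\mathbf A$, construct

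- $K^1$ from $F[j{:}\Gamma]$ and $F'$;
- $K^2$ from $F[X{:}\Pi,\,j{:}\Gamma]$ and $F'$.

By linearity in row $j$, we have $p_{K^1}=2\mu p_F$. The difference $p_{K^2}-p_{K^1}$ is $\mu$ times the function in (7). The tuples $K^1$ and $K^2$ differ only in row $X$, so they can be doubled at $\mathbf A_W$. Maximality gives $\mathcal E(K^2)\subseteq\mathcal E(K^1)=\mathcal E(F)$, which proves (7).

The definitions of $p_F$ and $\mathcal E(F)$ make sense for every $F\in\mathcal M(G)$. Fix $j,\Pi,\Gamma$, a rational $w$ and a rational $\varepsilon>0$. Consider the models for which the function in (6), or in (7), has $L^1$ distance less than $\varepsilon$ from $\mathcal E(F)$. This set is open, because the inequality is witnessed by a finite linear combination. It is dense by the claim. Intersect these countably many sets, also over all candidates and all rational interior $c$.

For a model in the intersection, the functions in (6) and (7) lie in the $L^1$ closure of $\mathcal E(F)$. A function $\psi$ as in the lemma integrates to zero against that closure. It therefore integrates to zero against the functions in (6) and (7) for rational $w$, and for all $w$ by continuity.

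The model $F[j{:}\Gamma]$ is the intervention that draws $V_j$ independently from $\Gamma$, and it does not change the law of $(W,\mathbf C)$. The same holds for the joint replacement. Integrate over $w$, and let $\Gamma$ and $\Pi$ converge weakly to the point masses at $t$ and $x$. Interventional expectations are continuous in the intervened values by Lemma 4.1. Thus (6) gives part 1, and (7) gives

$$E[\psi(\mathbf S)\mid\operatorname{do}(X=x,V_j=t),c]=E[\psi(\mathbf S)\mid\operatorname{do}(V_j=t),c].$$

The right side does not depend on $x$, which proves part 2. ∎

### A.4 Theorem 6.3

For each descendant $j\ne X$ of $X$, generic models satisfy

$$E[V_j\mid\operatorname{do}(X=1)]\ne E[V_j\mid\operatorname{do}(X=0)]. \tag{8}$$

Indeed, the difference is polynomial in the kernels by Lemma 4.1. Choose a directed path from $X$ to $j$. For each node $i$ on it with predecessor $i^-$, put $F_i=v_i-\frac12v_i(1-v_i)v_{i^-}$, and put $F_i=v_i$ at all other nodes. Each edge multiplies the difference of means by $1/12$, so the difference is nonzero and (P) applies.

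Fix a model that satisfies (8) and Lemma 6.2.

*Soundness.* We first show that (a) forces $\mathbf A_W$ to reach a node of $\mathbf S$. Suppose it reaches none. Then every family in the ancestral set $\mathrm{An}(\mathbf S)\cup\mathbf B$ is either contained in $\mathbf A_W\cup\mathbf C$ or disjoint from $\mathbf A_W$. Expand the determinant (2) for this ancestral set as a sum over permutations, and integrate. Each term becomes a product $\alpha(w,c)\beta(s,c)$. There are finitely many terms, which contradicts (a).

Let $j\in\mathbf S$ be any node that $\mathbf A_W$ reaches, and let $\Phi$ satisfy (b). For rational interior $c$ and continuous $h$, put

$$\psi(x,r)=h(\Phi_{x,c}^{-1}(r))-E[h(\xi)\mid c].$$

By (b) and continuity, $E[\psi(\mathbf S)\mid w,c]=0$ for all $w$. By Lemmas A.1 and 6.2(1), the law of $\Phi_{X,c}^{-1}(\mathbf R)$ given $c$ is unchanged by $\operatorname{do}(V_j=t)$.

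Suppose $j\in\mathbf R$, and take $t=0$. Under this intervention $\mathbf R$ lies on the boundary of its cube, and hence so does the residual. Observationally both lie in the interior almost surely. This is a contradiction.

Thus $\mathbf A_W$ reaches $X$ and no node of $\mathbf R$. Taking $j=X$ shows that $\Phi_{x,c}^{-1}(\mathbf R(x))$ has the same law as $\xi$ given $c$. This is (3) for rational interior $c$. Continuity extends it to all $c$.

*Completeness.* Theorem 5.3 gives (b). Suppose that (a) fails, and fix a rational interior $c$. The continuous functions $\psi$ with $E[\psi(\mathbf S)\mid w,c]=0$ for all $w$ then form a subspace of finite codimension. Since the witness is relevant, Lemma 6.2(1) shows that every measure $P(\mathbf S\in\cdot\mid\operatorname{do}(X=x),c)$ annihilates this subspace. These infinitely many measures have disjoint supports, so they are linearly independent. This is a contradiction.

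*Converse.* The soundness argument and Lemma A.1 show that, in $G_{\mathbf S}$ given $\mathbf C$, the witness is d-connected to $X$ and d-separated from $\mathbf R$. Suppose that $X$ is d-connected to some $j\in\mathbf R\cap\mathrm{De}(X)$.

By Lemma 6.2(2), the law of $\Phi_{x,c}^{-1}(\mathbf R)$ given $c$ under $\operatorname{do}(X=x,V_j=t)$ does not depend on $x$. Under this intervention, the support of $\mathbf R$ is the slice $\{r:r_j=t\}$. Hence $\Phi_{1,c}\circ\Phi_{0,c}^{-1}$ maps every such slice onto itself, so it fixes the coordinate $r_j$. This holds for rational interior $c$, and for all $c$ by continuity.

By soundness, the same map carries the law of $\mathbf R(0)$ given $c$ to that of $\mathbf R(1)$ given $c$. So $V_j$ has the same law under both interventions, contradicting (8).

The last statement of the theorem follows because σ- and d-separation given $\mathbf C$ agree when no node of $\mathbf C$ lies on a cycle. ∎

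### A.5 Corollary 6.4

The edge $W\to X$ makes the witness relevant. In $G_{\mathbf S}$, every path from $\{W,X\}$ to $\mathbf R$ uses an edge $X\leftarrow C$ with $C\in\mathbf C$. There $C$ is a non-collider that points out of its strongly connected component, so the path is σ-blocked. Theorem 6.3 applies. ∎

### A.6 Theorem 6.5

Suppress $c$, and write $\omega=(x,z)$, $H_a(\omega)=H(x\mid z,w_a)$ and $p_a(\omega,t)=p(x,z,t\mid w_a)$. Equation (4) becomes

$$p_a(\omega,t)=J(\omega,t)\cdot\nabla H_a(\omega),\qquad J=q\,(1,u_{\mathbf Z}). \tag{9}$$

Fix a point at which (F1) and (F2) hold. For $\zeta\in\mathbb R^{k+1}$, let $\ell_t(\zeta)=J(\omega,t)\cdot\zeta$. This linear form is nonzero because $q>0$. We recover the ratios of these forms by a pointwise version of Ore's common-multiple construction [23].

Given $t$ and $t'$, look for polynomials $P,Q$ of degree at most $k$ in $k+1$ variables such that, at the fixed point,

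$$P(\partial_\omega)\,p_a(\omega,t)=Q(\partial_\omega)\,p_a(\omega,t'),\qquad a=1,\dots,N. \tag{10}$$

This is a system of $N$ homogeneous linear equations with observable coefficients. It has $2\binom{2k+1}{k+1}=N+1$ unknowns, so it has a nonzero solution. Take any such solution.

By (9) and the Leibniz rule, the difference of the two sides of (10) is a linear combination of the derivatives of $H_a$ of orders $1$ to $k+1$. Its coefficients do not depend on $a$, so they all vanish by (F1).

Let $m=\max(\deg P,\deg Q)$, and let $P_m,Q_m$ be the homogeneous parts of degree $m$. The coefficients of the derivatives of order $m+1$ give $P_m\ell_t=Q_m\ell_{t'}$. Both linear forms are nonzero, so both $P_m$ and $Q_m$ are nonzero, and

$$\ell_t/\ell_{t'}=Q_m/P_m.$$

This rational function is therefore known for all $t$ and $t'$.

Fix $t'$. The ratio is nonconstant for some $t$, since otherwise (9) would make the functions $p_a(\omega,\cdot)$ proportional, contrary to (F2). For that $t$, the denominator in lowest terms determines $\ell_{t'}$ up to a scalar. All the $\ell_t$ are then known up to the same scalar. That scalar cancels in

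$$q(t\mid x,z)=\frac{q(z,t\mid x)}{\int q(z,t'\mid x)\,dt'},\qquad\bar u(x,z)=\frac{\int q\,u_{\mathbf Z}\,dt}{\int q\,dt}.$$

Both functions are thus known on a dense set, and everywhere by continuity.

Finally, $\bar u(x,z)=E[\partial_x\mathbf Z(x)\mid\mathbf Z(x)=z]$. Integrating (9) over $t$ gives (4) for $\mathbf Z$ with velocity $\bar u$. Let $\bar\Phi$ be the flow of $\bar u$. Step 4 of Section A.2 shows that $\bar\Phi_x(\bar\Phi_X^{-1}(\mathbf Z))$, given $W=w_1$, has the law of $\mathbf Z(x)$. Multiplying its density by $q(t\mid x,z)$ recovers $q$. ∎

### A.7 Lemma 6.6

Here $H=F_X$. It suffices to show that (F1) and (F2) hold generically at each rational interior point $(x,z,c)$.

The derivatives of $F_X$ at the distinct values $w_a$ can be prescribed freely through $g_X$. The determinant in (F1) is therefore a nonzero polynomial, and (P) applies.

Given (F1), condition (F2) holds if $J(\omega,t)$ and $J(\omega,t')$ are not proportional for some $t,t'$. By Cramer's rule, $p(c)J$ is polynomial in the kernels. By (P), one model with this property is enough.

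If the cycle contains a node of $\mathbf T$, call it $i$ and put $T_1=i$. Otherwise let $T_1\in\mathbf T$ be the given parent of $i$, which is then off the cycle. For each node $j\ne X$ on the cycle, with predecessor $j^-$, put

$$F_j=v_j-\varepsilon v_j(1-v_j)v_{j^-}.$$

At $j=i$, multiply the second term by $h(v_{T_1})$, where $h$ is smooth, zero on $[0,\frac12]$ and positive on $(\frac12,1]$. Put $F_j=v_j$ at all other nodes. For small $\varepsilon>0$ this is a model.

Let $Z_1\in\mathbf Z$ precede $X$ on the cycle. The derivative $\partial_xZ_1(x)$ is the product of the slopes $-\partial_{j^-}F_j/\partial_jF_j$ along the cycle. At interior points, it is zero when $t_1<\frac12$ and positive when $t_1>\frac12$. The same holds for $u_{Z_1}$. Hence $J=q\,(1,u_{\mathbf Z})$ takes two non-proportional values. ∎

### A.8 Lemma 6.7

Let the values be $w_1,\dots,w_n$. Use coordinates $(x,\tau)$ with $\tau=F_Z(z\mid x)$. By (2), the density of $(X,\tau)$ given $w_a$ is

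$$k_a(x,\tau)=\frac{d}{dx}F_X\big(x\mid Q_Z(x,\tau),w_a\big),$$

and its integral over $x$ is one. Let $m(\tau)=E[Y\mid X=\frac12,\ Z=Q_Z(\frac12,\tau)]$.

Generic models have two properties: the functions $k_a(\cdot,\frac12)$ are linearly independent, and $m'(\frac12)\ne0$. Both properties are open. The first is dense, as one sees by adding small multiples of $x^a(1-x)$ to $F_X$ near each $w_a$. The second is dense, as one sees by adding a small multiple of $y(1-y)z$ to $F_Y$.

Choose a smooth $h$ that is orthogonal to every $k_a(\cdot,\frac12)$ and has $h(\frac12)=1$. Put

$$\delta(x)=\varepsilon h(x)+\sum_b\beta_bk_b(x,\tfrac12),$$

and consider the equations

$$\int_0^1\int_\tau^{\tau+\delta(x)}k_a(x,\tau')\,d\tau'\,dx=0,\qquad a=1,\dots,n. \tag{11}$$

At $(\beta,\varepsilon,\tau)=(0,0,\frac12)$, their Jacobian in $\beta$ is an invertible Gram matrix, and their derivative in $\varepsilon$ is zero. The implicit function theorem gives a smooth solution $\beta(\varepsilon,\tau)$. It satisfies $\beta(0,\tau)=0$, and $\beta=o(\varepsilon)$ as $(\varepsilon,\tau)\to(0,\frac12)$.

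Now set $\varepsilon=\varepsilon_0b(\tau)$, where $b\ge0$ is a smooth bump near $\frac12$, and put $\delta=0$ outside its support. For small $\varepsilon_0>0$, the map $\tau\mapsto\tau+\delta(x,\tau)$ is a diffeomorphism of $[0,1]$ for each $x$. Define $\hat F_Z$ by applying its inverse to $F_Z$. By (11), $\hat F_Z(Z\mid X)$ is uniform given each $w_a$.

Let $\hat F_X(x\mid z,w_a)$ be the conditional distribution function of $X$ given $W=w_a$ and $\hat F_Z(Z\mid X)=\hat F_Z(z\mid x)$. The map $(\hat F_X,\hat F_Z)$ sends the law of $(X,Z)$ given $w_a$ to the uniform law. Its Jacobian determinant is therefore $p(x,z\mid w_a)$. Extend $\hat F_X-F_X$ to all $w$ using disjoint bumps around the $w_a$, and keep $F_W$ and $F_Y$.

As $\varepsilon_0\to0$, the new kernels converge to the old ones in $C^\infty$. For small $\varepsilon_0$ they thus define a model on (1), and by (2) it has the same $n$ conditional laws. Its value of $E[Y\mid\operatorname{do}(X=\frac12)]$ differs from the original by

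$$\int_0^1\big[m(\tau+\delta(\tfrac12,\tau))-m(\tau)\big]\,d\tau.$$

If the bump is narrow and $\varepsilon_0$ is small, then $\delta(\frac12,\tau)>0$ wherever $b(\tau)>0$, and $m$ is strictly monotone on the range involved. The difference is therefore nonzero. ∎
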